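\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\begin{document}
\title{Worst-case efficiency of generalized Hodges-Lehmann estimators for independent and short range dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For independent symmetric observations, the efficiency of the Hodges-Lehmann estimator relative to the mean is never below $0.864$. We ask what becomes of this bound for kernels of higher dimension and for dependent data. The median of all weighted averages of $m$ observations has a positive worst-case efficiency if and only if the weights can be split into equal pairs. For equal weights the worst case is therefore $0$ if $m$ is odd. If $m$ is even, it is $1-\frac{2}{3m}$ plus a positive term of exact order $m^{-2}\log m$.

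\noindent
For positively dependent, strongly mixing data let $B$ be the largest long run variance of a function bounded by one. For even $m$ the worst-case efficiency is of order $B^{-1/m}$. So a kernel dimension of order $\log B$ is necessary and sufficient to offset the dependence.

\noindent
MSC 62G20, MSC 62G35, MSC 60G10
\end{abstract}

\section{Introduction}

Among the generalized linear ($GL$-) statistics of Serfling (1984), the standard example which is neither a $U$- nor an $L$-statistic is the generalized Hodges-Lehmann estimator, the median of all averages of $m$ observations. Fischer, Fried and Wendler (2016) proved a central limit theorem for $GL$-statistics of strongly mixing data with kernels of any dimension $m$. Their simulations for a related generalized median suggest that raising $m$ buys efficiency. Such comparisons concern one model at a time. For $m=2$ and independent data there is a statement about all symmetric models at once: the efficiency relative to the mean is at least $108/125$ (Hodges and Lehmann, 1956, 1963). In this paper we ask which guarantee of this kind holds in higher dimension and under short range dependence.

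\medskip
We first fix the setting. Let $(X_n)_{n\in\mathbb{N}}$ be stationary. Its marginal distribution $F$ is symmetric about $\theta$ and has a bounded density $f$ and finite variance $\sigma^2$. Unless we speak of estimating $\theta$, we take $\theta=0$. By $Y,Y_1,Y_2,\ldots$ we denote independent variables with distribution $F$, and by $\varphi$ their characteristic function, which is real and square integrable.

\begin{definition}
Let $m\geq2$ and let $w=(w_1,\ldots,w_m)$ be positive weights with sum one. Put $h(x_1,\ldots,x_m)=\sum_j w_jx_j$ and
\[
H_n(x)=\frac{1}{n(n-1)\cdots(n-m+1)}\sum 1_{[h(X_{i_1},\ldots,X_{i_m})\leq x]},
\]
where the sum runs over all ordered tuples of distinct indices. The generalized Hodges-Lehmann estimator with weights $w$ is $\hat\theta_w=H_n^{-1}(1/2)=\inf\{x:H_n(x)\geq1/2\}$. The weights are called paired if every value occurs among them an even number of times.
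\end{definition}

The variable $T=h(Y_1,\ldots,Y_m)$ has a distribution function $H_F$ with a continuous density $h_F$.

\begin{example}
Equal weights $w_j=1/m$ give the estimator considered by Serfling (1984), Choudhury and Serfling (1988) and Fischer, Fried and Wendler (2016). They are paired if and only if $m$ is even.
\end{example}

\begin{example}
The weights $(\beta,1-\beta)$ were proposed by Maritz, Wu and Staudte (1977). They are paired only for $\beta=1/2$.
\end{example}

Next we describe the dependence. Let $\alpha(k)$ be the supremum of $|\Prob(A\cap A')-\Prob(A)\Prob(A')|$ over $n$, $A\in\sigma(X_i,i\leq n)$ and $A'\in\sigma(X_i,i\geq n+k)$. The long run variance of a function $g$ is
\[
L(g)=\var g(X_1)+2\sum_{k\geq1}\cov\big(g(X_1),g(X_{1+k})\big).
\]
The asymptotic variance of the sample mean is $L(\id)$.

\begin{definition}
For $B\geq1$ let $\mathcal{M}(B)$ be the class of sequences as above which satisfy
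\begin{enumerate}
\item[(i)] $\sum_k\alpha(k)<\infty$ and $L(\id)<\infty$;
\item[(ii)] $\Prob(X_1\leq x,X_{1+k}\leq y)\geq F(x)F(y)$ for all $x,y,k$;
\item[(iii)] $L(g)\leq B$ for every measurable $g$ with $|g|\leq1$.
\end{enumerate}
\end{definition}

Condition (ii) is the positive quadrant dependence of Lehmann (1966). By the covariance inequality for strong mixing, (iii) always holds with $B_0=1+8\sum_{k\geq1}\alpha(k)$. Independent sequences belong to $\mathcal{M}(1)$.

\medskip
Section 2 states the results and Section 3 applies them to the choice of $m$. Section 4 collects the lemmas, and the remaining proofs are in Section 5.

\section{Main Results}

Efficiency is a ratio of asymptotic variances, so we start from a central limit theorem. Put
\[
\psi_i(x)=\Prob\Big(w_ix+\sum_{j\neq i}w_jY_j>0\Big)-\frac12,\qquad \psi=\sum_{i=1}^m\psi_i .
\]
For equal weights, and under stronger conditions on the mixing coefficients and the densities, the following is a case of Theorem 2.2 of Fischer, Fried and Wendler (2016). We include a short proof so that it covers the whole class $\mathcal{M}(B)$.

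\begin{proposition}\label{clt}
If $(X_n)\in\mathcal{M}(B)$ and $h_F(\theta)>0$, then $\sqrt n(\hat\theta_w-\theta)$ converges in distribution to $N\big(0,L(\psi)/h_F(\theta)^2\big)$.
\end{proposition}

The efficiency relative to the mean and its worst case are thus
\[
\eff_w=\frac{h_F(0)^2L(\id)}{L(\psi)},\qquad \mathcal{E}_w(B)=\inf_{\mathcal{M}(B)}\eff_w .
\]
For equal weights we write $\eff_m$ and $\mathcal{E}_m(B)$, and $\mathcal{E}_m$ denotes the infimum over independent sequences. In this notation, the theorem of Hodges and Lehmann says $\mathcal{E}_2=108/125$.

\medskip
Our first theorem determines which linear kernels have a guarantee at all.

\begin{theorem}\label{pair}
\begin{enumerate}
\item[(a)] If the weights are paired, then $\mathcal{E}_w(B)\geq\big(1+4\lceil\sqrt B\,\rceil\big)^{-1}$, whatever the dimension and the weights. In particular, the efficiency for independent data is at least $1/5$.
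\item[(b)] If the weights are not paired, then $\mathcal{E}_w(B)=0$. The infimum is zero already over independent sequences with a smooth and strictly positive density.
\end{enumerate}
\end{theorem}

The pairing condition is known from additive combinatorics. Confirming a conjecture of Saad and Wolf, Fox, Pham and Zhao (2021) showed the following for linear equations over a finite field. Random sets asymptotically minimize the number of solutions if and only if the coefficients form pairs with sum zero. Here $h_F(0)$ plays the role of the number of solutions, and the proof of (b) borrows their idea of perturbing Fourier coefficients.

\medskip
We turn to equal weights and independent data. Efficiencies at particular distributions were computed by Choudhury and Serfling (1988) and Chaudhuri (1992). For a fixed $F$ satisfying moment and smoothness conditions, Minsker (2023) showed that the estimator attains the variance of the mean as $m\to\infty$. Minsker and Yao (2026) study a multivariate version. Hallin, Swan and Verdebout (2014) review the extensions of the bound $108/125$ to other rank procedures. We know of no bound for $m>2$ that is uniform in $F$. By Theorem \ref{pair} none exists for odd $m$, however large. For even $m$ we have the following.

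\begin{theorem}\label{iid}
For every even $m$,
\[
\mathcal{E}_m\geq\max\left\{\frac{108}{125},\ \left(\frac{12m-3}{12m+1}\right)^2\right\}>1-\frac{2}{3m}.
\]
The constant $2/3$ is optimal. More precisely, there are constants $0<c<C<\infty$ such that for all even $m$
\[
c\,\frac{\log m}{m^2}\leq\mathcal{E}_m-\Big(1-\frac{2}{3m}\Big)\leq C\,\frac{\log m}{m^2}.
\]
\end{theorem}

The term $108/125$ is an easy consequence of the case $m=2$. The new part is the approach to one and its rate. The upper bound comes from two-point distributions blurred by normal noise with variance of order $m^{-1}\log m$.

\subsection{Dependent data}

Gastwirth and Rubin (1975) showed that nonnegative autocorrelation in a Gaussian process does not lower the efficiency of the Hodges-Lehmann estimator. For general marginals and copulas this fails, and the next theorem says by how much.

\begin{theorem}\label{dep}
For every even $m$ and every $B\geq1$,
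\[
\big(4\min\{m,64\}\,B\big)^{-1/m}\leq\mathcal{E}_m(B)\leq\big(21\,m^4/B\big)^{1/m}.
\]
Hence $\mathcal{E}_m(B)$ is of exact order $B^{-1/m}$ for fixed $m$. Moreover $B^{1/m}\mathcal{E}_m(B)\to1$, uniformly in $B\geq1$, as $m\to\infty$ through even values.
\end{theorem}

For the classical estimator the order is $B^{-1/2}$, so the power of $B$ in Theorem \ref{pair}(a) cannot be improved. The upper bound comes from a Gaussian AR(1) process in which some observations are replaced by independent noise.

\begin{remark}
Condition (ii) cannot simply be dropped. Let $X_n=\xi_n-\xi_{n-1}$ with independent standard normal $\xi_n$. Then $L(\id)=0$. On the other hand $L(\psi)=\sum_{j\geq1}c_j^2\big(1+2(-\frac12)^j\big)>0$, where the $c_j$ are the Hermite coefficients of the bounded, nonconstant function $\psi$.
\end{remark}

\begin{remark}
We do not know the exact value of $\mathcal{E}_m$ for any even $m\geq4$, and we have not optimized the constants in Theorems \ref{pair} and \ref{dep}. The exponent $1/m$ is sharp in terms of $B$. We make no such claim for the larger quantity $B_0$.
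\end{remark}

\section{Application: The Choice of the Kernel Dimension}

A proportion $\varepsilon$ of outliers leaves a proportion of about $(1-\varepsilon)^m$ of the kernel values untouched. The asymptotic breakdown point is therefore $\varepsilon_m=1-2^{-1/m}\sim(\log2)/m$. A natural competitor is the trimmed mean with the same breakdown point. Its worst-case efficiency over symmetric distributions is $(1-2\varepsilon_m)^2$ (Bickel, 1965). Table \ref{tab} compares the two guarantees.

\begin{table}[h]
\caption{Guaranteed efficiency for independent symmetric data}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$m$&2&4&6&8&10&20\\ \hline
breakdown point&0.293&0.159&0.109&0.083&0.067&0.034\\ \hline
bound of Theorem \ref{iid}&0.864&0.864&0.893&0.919&0.934&0.967\\ \hline
trimmed mean&0.172&0.465&0.611&0.696&0.750&0.868\\ \hline
\end{tabular}
\end{table}

For large even $m$ the worst loss of efficiency is $2/(3\log2)\approx0.96$ times the breakdown point. For the trimmed mean the factor is four. (Outside this class of estimators, normal scores lose nothing under independence, by Chernoff and Savage (1958).)

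\medskip
Now let $X_n$ be an increasing function of a Gaussian AR(1) process with coefficient $\rho\in[0,1)$, with marginal distribution as in Section 1. By Mehler's formula the sequence belongs to $\mathcal{M}(B)$ with $B=(1+\rho)/(1-\rho)$. Theorem \ref{dep} gives $\eff_m\geq1-m^{-1}\log(256B)$. Thus every even
\[
m\geq\frac1\delta\log\frac{256(1+\rho)}{1-\rho}
\]
guarantees efficiency $1-\delta$ for all these marginals at once.

\medskip
In the two-sample shift problem, neither symmetry nor parity is an issue. Take the median of all differences between an average of $k$ observations from one sample and an average of $k$ from the other. The corresponding test for $k=2$ was studied by Hollander (1967). Let $d$ be the density of $D=\sum_{i\leq k}(Y_i-Y_{k+i})$ and let $\zeta=\var\Prob(D>0\mid Y_1)$. For independent data, the usual projection of two-sample $U$-statistics gives the efficiency $\sigma^2d(0)^2/\zeta$ relative to the difference of the means.

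\begin{corollary}\label{two}
For every $k\geq1$ and every distribution with bounded density and finite variance, symmetric or not, $\sigma^2d(0)^2/\zeta>1-\frac1{3k}$.
\end{corollary}

\section{Preliminary Results}

In what follows $c$ denotes positive absolute constants, which may change from line to line. Our bounds compare $F$ with the symmetric two-point distribution, which leads to the integrals
\[
I_m=\int_0^{\pi/2}\cos^mt\,dt,\qquad K_m=\int_0^{\pi/2}\cos^{m-1}t\ \frac{\sin t}{t}\,dt .
\]

\begin{lemma}\label{wallis}
For $m\geq2$ we have $I_m^2\geq\frac{\pi}{2(m+1)}$ and $\frac{K_m}{I_m}\leq\frac{12m+1}{12m-3}$.
\end{lemma}

\begin{proof}
The recursion $I_{m+2}=\frac{m+1}{m+2}I_m$ gives $I_mI_{m+1}=\frac\pi{2(m+1)}$, and the first claim follows since $I_m\geq I_{m+1}$.

Put $q_m=I_{m-1}/I_m$ and $a_m=(4m+1)/(4m-1)$. Both sequences tend to one, and
\[
\frac{q_{m+2}}{q_m}=1-\frac1{(m+1)^2}>1-\frac{16}{16(m+1)^2-9}=\frac{a_{m+2}}{a_m}.
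\]
So $q_m/a_m$ increases to one in steps of two, whence $q_m\leq a_m$. The function $t-3\sin t/(2+\cos t)$ has the derivative $(1-\cos t)^2/(2+\cos t)^2$. This proves the classical inequality $\sin t/t\leq(2+\cos t)/3$. Therefore $K_m/I_m\leq(2a_m+1)/3$, which is the second claim.
\end{proof}

The next lemma explains why even dimensions are special. An even power of a real characteristic function is nonnegative, so no frequency can cancel the contribution of the frequencies near zero.

\begin{lemma}\label{cos}
Let $V$ be any random variable with $\E V^2=1$, and let $\phi(t)=\E\cos(tV)$.
\begin{enumerate}
\item[(a)] $1-\phi(t)^2\leq t^2$ for all $t$, and $\phi(t)\geq\cos t$ for $0\leq t\leq\pi/2$.
\item[(b)] For even $m$, $\int_0^\infty\phi^m\,dt\geq I_m\big(1+c\,m^{-2}\log m\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First, $1-\phi^2\leq2(1-\phi)\leq t^2$. For $0<t\leq\pi/2$ and $y\geq0$ put
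\[
Q_t(y)=\cos y-\cos t+\frac{\sin t}{2t}(y^2-t^2)=\int_t^ys\Big(\frac{\sin t}t-\frac{\sin s}s\Big)ds .
\]
The function $\sin s/s$ decreases on $(0,\pi]$ and is smaller than $2/\pi$ beyond $\pi$. So the integrand has the sign of $s-t$. Hence $Q_t\geq0$, and $\phi(t)-\cos t=\E Q_t(t|V|)\geq0$.

(b) Let $\eta=\E\min\{(|V|-1)^2,1\}$. For $s,t\in(0,2]$ we have $|\sin t/t-\sin s/s|\geq c|s^2-t^2|$. For $t\leq1$ and $0\leq x\leq2$ this gives $Q_t(tx)\geq ct^4(x^2-1)^2$. Since $Q_t$ increases on $[t,\infty)$, it follows that $\phi(t)\geq\cos t+c\eta t^4$ on $[0,1]$. Consequently
\[
\int_0^{\pi/2}\phi^m\,dt\geq I_m+cm\eta\int_0^1t^4\cos^{m-1}t\,dt\geq I_m+c\eta m^{-3/2}.
\]
As $I_m$ is of order $m^{-1/2}$, this settles the case $\eta\geq(\log m)/(32m)$.

In the remaining case we use the frequencies near $\pi$. For $0\leq t\leq4$,
\[
1+\cos(tV)\leq\min\Big\{2,\frac{(t|V|-\pi)^2}2\Big\}\leq16\min\{(|V|-1)^2,1\}+(t-\pi)^2 .
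\]
For $|t-\pi|\leq m^{-1/2}$ we obtain $-\phi(t)\geq1-\frac{\log m}{2m}-\frac1m>0$, and so $\phi(t)^m\geq cm^{-1/2}$. This interval adds at least $c/m$ to the lower bound $I_m$ from (a), which is more than we need.
\end{proof}

We now express the efficiency through $\varphi$. Fourier inversion gives
\begin{equation}\label{inv}
h_F(0)=\frac1{2\pi}\int_{\mathbb{R}}\prod_j\varphi(w_jt)\,dt,\qquad
\psi_i(x)=\frac1{2\pi}\int_{\mathbb{R}}\prod_{j\neq i}\varphi(w_jt)\,\frac{\sin(w_itx)}t\,dt .
\end{equation}
Both integrals converge absolutely because $\varphi\in L^2$. The efficiency and the class $\mathcal{M}(B)$ are invariant under scaling, so we may assume $\sigma=1$. The covariance comparison in the next proof is familiar from Newman (1980).

\begin{lemma}\label{four}
Let $(X_n)\in\mathcal{M}(B)$ and $\sigma=1$. Put $\Lambda=L(\id)\geq1$, and define $r(t)\geq0$ by $r(t)^2=L(\sin(t\,\cdot))/(\Lambda t^2)$. Then
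\begin{equation}\label{r}
r(t)^2\leq1-\frac1\Lambda+\frac{1-\varphi(t)^2}{\Lambda t^2}\leq1,\qquad r(t)^2\leq\frac B{\Lambda t^2}.
\end{equation}
If the weights are paired, then
\begin{equation}\label{mink}
\eff_w^{-1/2}\leq\sum_{i=1}^mw_i\,\frac{\int_{\mathbb{R}}\prod_{j\neq i}|\varphi(w_jt)|\,r(w_it)\,dt}{\int_{\mathbb{R}}\prod_j\varphi(w_jt)\,dt}.
\end{equation}
\end{lemma}

\begin{proof}
For $g$ with a bounded continuous derivative, Hoeffding's identity reads
\[
\cov(g(X_1),g(X_{1+k}))=\iint g'(x)g'(y)\big(\Prob(X_1\leq x,X_{1+k}\leq y)-F(x)F(y)\big)\,dx\,dy .
\]
By (ii) it follows that $|\cov(\sin tX_1,\sin tX_{1+k})|\leq t^2\cov(X_1,X_{1+k})$. Moreover $\var\sin tY=1-\E\cos^2tY\leq1-\varphi(t)^2$. Summation and Lemma \ref{cos}(a) give the first part of \eqref{r}. The second part is (iii).

For bounded $g$ let $L_n(g)=n^{-1}\var\sum_{k\leq n}g(X_k)$, which converges to $L(g)$. By \eqref{inv} and Minkowski's integral inequality,
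\[
L_n(\psi)^{1/2}\leq\frac1{2\pi}\sum_i\int\prod_{j\neq i}|\varphi(w_jt)|\,\frac{L_n(\sin(w_it\,\cdot))^{1/2}}{|t|}\,dt .
\]
Since $L_n(\sin(t\,\cdot))\leq\min\{B_0,\Lambda t^2\}$ and $\varphi\in L^2$, dominated convergence allows us to replace $L_n$ by $L$. For paired weights $h_F(0)>0$ by \eqref{inv}. Division by $\sqrt\Lambda\,h_F(0)$ gives \eqref{mink}.
\end{proof}

Finally we need Wiener's observation that a positive definite function carries the most mass around the origin (see Shapiro, 1975). Let $\Delta(t)=(1-|t|)_+$.

\begin{lemma}\label{wiener}
Let $P$ be a nonnegative characteristic function and $J$ a positive integer. Then
\[
\int_{\mathbb{R}}P(t)\min\{1,J^2/t^2\}\,dt\leq(1+4J)\int_{\mathbb{R}}P(t)\Delta(t)\,dt .
\]
\end{lemma}

\begin{proof}
Write $P(t)=\E e^{itV}$. The Fourier transform $\hat\Delta$ is nonnegative, so for every $a$
\[
\int P(t)\Delta(t-a)\,dt=\E\big(e^{iaV}\hat\Delta(V)\big)\leq\E\hat\Delta(V)=\int P(t)\Delta(t)\,dt .
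\]
The function $\min\{1,J^2/t^2\}$ is convex between consecutive integers. It therefore lies below its linear interpolation $\sum_{a\in\mathbb{Z}}c_a\Delta(t-a)$, where $c_a=\min\{1,J^2/a^2\}$. It remains to note that $\sum_ac_a\leq1+2J+2J$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{pair}]
(a) Let $\sigma=1$ and $J=\lceil\sqrt B\,\rceil$. Fix $i$, choose $i'\neq i$ with $w_{i'}=w_i$, and put
\[
P(t)=\prod_{j\neq i,i'}\varphi(w_jt/w_i),
\]
with $P=1$ if $m=2$. This is a characteristic function. It is nonnegative because the remaining weights are still paired. After a change of variables, the $i$th quotient in \eqref{mink} is
\[
\frac{\int P|\varphi|r}{\int P\varphi^2}\leq\left(\frac{\int Pr^2}{\int P\varphi^2}\right)^{1/2}.
\]
We have $r(t)^2\leq\min\{1,J^2/t^2\}$ by \eqref{r}, and $\varphi(t)^2\geq(1-t^2)_+\geq\Delta(t)$ by Lemma \ref{cos}(a). By Lemma \ref{wiener} each quotient is at most $(1+4J)^{1/2}$. Since $\sum_iw_i=1$, the claim follows.

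\medskip
(b) We consider independent data and first bound $\var\psi(Y)$ from below. Each $\psi_i$ is nondecreasing, so $\E Y\psi_i(Y)\geq0$. Further $\E Y\psi_i(Y)=\frac12\E(Y_i\sgn T)$. With $w_*=\max_iw_i$, Jensen's inequality gives
\[
w_*\,\E Y\psi(Y)\geq\sum_iw_i\,\E Y\psi_i(Y)=\tfrac12\E|T|\geq\tfrac12w_*\E|Y| .
\]
By the Cauchy-Schwarz inequality, $\eff_w\leq4\sigma^4h_F(0)^2/(\E|Y|)^2$. Let $\mathcal{D}$ be the set of symmetric, smooth, bounded and strictly positive densities with $\sigma^2<2$ and $\E|Y|>1/2$. It contains the standard normal density. It suffices to show that the infimum of $h_F(0)$ over $\mathcal{D}$ is zero.

Let $v_1,\ldots,v_p$ be the distinct weights, where $v_1$ occurs an odd number of times. Put $s_1=-1$, $s_2=\cdots=s_p=1$, $\varepsilon=1/(4m)$ and
\[
g(x)=1+2\varepsilon\sum_{l=1}^ps_l\cos(v_lx)\geq\tfrac12 .
\]
Its Fourier coefficients are $\hat g(0)=1$ and $\hat g(\pm v_l)=\varepsilon s_l$. Given $f\in\mathcal{D}$, let $f_\lambda(x)=c_\lambda f(x)g(\lambda x)$, normalized to be a density. By the Riemann-Lebesgue lemma, $c_\lambda\to1$ and $f_\lambda\in\mathcal{D}$ for large $\lambda$. The characteristic function of $f_\lambda$ is $c_\lambda\sum_u\hat g(u)\varphi(t+\lambda u)$. So by \eqref{inv}
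\[
2\pi h_{F_\lambda}(0)=c_\lambda^m\sum_{u_1,\ldots,u_m}\ \prod_j\hat g(u_j)\int\prod_j\varphi(w_jt+\lambda u_j)\,dt ,
\]
where each $u_j$ runs through $\{0,\pm v_1,\ldots,\pm v_p\}$.

If $u_i/w_i\neq u_j/w_j$ for some $i,j$, the integral is bounded by the inner product of two fixed $L^2$ functions whose relative shift tends to infinity. It then tends to zero. Otherwise $u_j=\xi w_j$ for all $j$, and the integral equals $2\pi h_F(0)$. If $\xi\neq0$, the largest weight forces $|\xi|\leq1$ and the smallest forces $|\xi|\geq1$. So only $\xi=0$ and $\xi=\pm1$ occur, with coefficients $1$ and $-\varepsilon^m$. Hence
\[
\lim_{\lambda\to\infty}h_{F_\lambda}(0)=(1-2\varepsilon^m)\,h_F(0).
\]
The factor is smaller than one and does not depend on $f$. The infimum over $\mathcal{D}$ must therefore be zero.
\end{proof}

\medskip
For equal weights let $S_j=Y_1+\cdots+Y_j$ have density $f_j$ and distribution function $F_j$. Then $h_F(0)=mf_m(0)$ and $\psi=m\psi_1$ with $\psi_1=F_{m-1}-\frac12$, so that
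\begin{equation}\label{equal}
\eff_m=\frac{f_m(0)^2L(\id)}{L(\psi_1)} .
\end{equation}
For independent standard normal data, $f_m(0)=\E\psi_1'(Y)=\E Y\psi_1(Y)$. This shows $\mathcal{E}_m\leq1$.

\begin{proof}[Proof of Theorem \ref{iid}]
Let $\zeta=\var\psi_1(Y)$ and note that $\psi_1(Y_i)=\E(\frac12\sgn S_m\mid Y_i)$. In the first two steps we take $\sigma=1$.

\medskip
\textit{The bound $108/125$.} Let $k=m/2$. The variable $\E(\frac12\sgn S_m\mid Y_1,\ldots,Y_k)=F_k(S_k)-\frac12$ is uniformly distributed and has variance $1/12$. Its projection on sums of functions of single $Y_i$ is $\sum_{i\leq k}\psi_1(Y_i)$, so $k\zeta\leq1/12$. Hodges and Lehmann (1956) showed that a density $g$ with variance $v$ satisfies $v(\int g^2)^2\geq9/125$. Thus $f_m(0)^2=(\int f_k^2)^2\geq9/(125k)$, and \eqref{equal} gives the bound.

\medskip
\textit{The main lower bound.} The variables $V_i=\psi_1(Y_i)/\sqrt\zeta$ are symmetric with variance one. Let $\chi$ be their characteristic function. We have
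\[
m\sqrt\zeta=\E\Big(\tfrac12\sgn(S_m)\sum_{i\leq m}V_i\Big)\leq\tfrac12\E\Big|\sum_{i\leq m}V_i\Big|=\frac1\pi\int_0^\infty\frac{1-\chi(t)^m}{t^2}\,dt .
\]
The last formula is the one used by Haagerup (1981) for the Khintchine inequality. Since $m$ is even, Lemma \ref{cos}(a) gives $\chi(t)^m\geq1_{[t\leq\pi/2]}\cos^mt$. We insert this and integrate by parts to find
\begin{equation}\label{zeta}
\sqrt\zeta\leq K_m/\pi .
\end{equation}
On the other hand, by Lemma \ref{cos}(b),
\[
f_m(0)=\frac1\pi\int_0^\infty\varphi^m\,dt\geq\frac{I_m}\pi\Big(1+c\,\frac{\log m}{m^2}\Big).
\]
Together with Lemma \ref{wallis} this yields
\[
\eff_m\geq\Big(1-\frac4{12m+1}\Big)^2\Big(1+c\,\frac{\log m}{m^2}\Big)^2 .
\]
The first factor exceeds $1-\frac8{12m+1}>1-\frac2{3m}$. This proves all the lower bounds.

\medskip
\textit{The upper bound.} As $\mathcal{E}_m\leq1$, we may assume that $m$ is large. Let $Y$ be the sum of a random sign and an independent $N(0,\tau^2)$ variable, with $\tau^2=3m^{-1}\log m$. Then $\sigma^2=1+\tau^2$ and $\varphi(t)=e^{-\tau^2t^2/2}\cos t$. We have $\zeta\geq(\E Y\psi_1(Y))^2/\sigma^2$ and $\E Y\sin(tY)=-\varphi'(t)$. So \eqref{inv} gives
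\[
\eff_m^{1/2}\leq\frac{\sigma^2\int_0^\infty\varphi^m\,dt}{\int_0^\infty\varphi^{m-1}(-\varphi'/t)\,dt},\qquad
-\frac{\varphi'(t)}t=\Big(\frac{\sin t}t+\tau^2\cos t\Big)e^{-\tau^2t^2/2}.
\]
The range $t>\pi/2$ contributes $O(m^{-3\pi^2/8})$ to both integrals, while the range $t\leq\pi/2$ contributes at least $cm^{-1/2}$. Omitting the first range causes a relative error $O(m^{-3})$. On $(0,\pi/2)$,
\[
\varphi^{m-1}\Big(-\frac{\varphi'}t\Big)=\varphi^m\Big(\frac{\tan t}t+\tau^2\Big)\geq\varphi^m\Big(\sigma^2+\frac{t^2}3\Big).
\]
Therefore
\[
\eff_m^{1/2}\leq\frac{1+O(m^{-3})}{1+\mu/(3\sigma^2)},\qquad \mu=\frac{\int_0^{\pi/2}t^2\varphi^m\,dt}{\int_0^{\pi/2}\varphi^m\,dt}.
\]
We have $\cos t\leq e^{-t^2/2}$ on $[0,\pi/2]$ and $\cos t\geq e^{-t^2/2-t^4}$ on $[0,1]$. Hence for all $t\geq0$
\[
(1-mt^4)\,e^{-m\sigma^2t^2/2}\leq1_{[t\leq\pi/2]}\varphi(t)^m\leq e^{-m\sigma^2t^2/2}.
\]
The Gaussian moments give $\mu\geq1/(m\sigma^2)-15/m^2$. Since $\sigma^2=1+O(m^{-1}\log m)$, we arrive at $\eff_m^{1/2}\leq1-\frac1{3m}+O(m^{-2}\log m)$. Squaring completes the proof.
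\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
Let $\E Y=0$, $\sigma=1$, $m=2k$ and $\psi_1(y)=\Prob(D>0\mid Y_1=y)-\frac12$. By Lemma \ref{cos}(a), $|\varphi(t)|\geq\cos t$ on $[0,\pi/2]$, so $d(0)=\pi^{-1}\int_0^\infty|\varphi|^m\geq I_m/\pi$. With $V_i=\psi_1(Y_i)/\sqrt\zeta$, exchanging the two samples shows
\[
m\sqrt\zeta=\E\Big(\tfrac12\sgn(D)\sum_{i\leq k}(V_i-V_{k+i})\Big).
\]
The sum has the characteristic function $|\chi|^m$, where $\chi$ is that of $V_1$. So \eqref{zeta} follows as before, and Lemma \ref{wallis} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dep}]
\textit{The lower bound.} Let $\sigma=1$, $u=|\varphi|$ and $A=\int_0^\infty u^m\,dt$. By Lemmas \ref{wallis} and \ref{cos}, $A^2\geq\frac\pi{2(m+1)}$. For equal weights, \eqref{mink} becomes
\[
\eff_m^{-1/2}\leq R:=\frac1A\int_0^\infty u^{m-1}r\,dt .
\]
We will use the identity
\begin{equation}\label{minint}
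\int_0^\infty\min\{\gamma,a/t\}^m\,dt=\frac m{m-1}\,a\gamma^{m-1}.
\end{equation}
H\"older's inequality gives $R^m\leq A^{-1}\int_0^\infty r^m\,dt$. By \eqref{r}, and \eqref{minint} with $\gamma=1$ and $a=\sqrt B$,
\[
R^{2m}\leq\frac{2m^2(m+1)}{\pi(m-1)^2}\,B\leq4mB .
\]
This proves the bound for $m\leq64$.

Now let $m\geq64$, and let $\|\cdot\|_p$ denote the norms for the probability measure $A^{-1}u^m\,dt$ on $(0,\infty)$. Put $G=\{t>0:1-u(t)^2>t^2/2\}$. Define $U_1=1/u$ and $U_2=1$ on $G$, and $U_1=1$ and $U_2=r/u$ outside $G$. Then $r/u\leq U_1U_2$. Since $3/m\leq1$, H\"older's inequality gives $R\leq\|U_1\|_{m/2}\|U_2\|_m$.

On $G$ we have $u^2\leq e^{-t^2/2}$, so
\[
\|U_1\|_{m/2}^{m/2}\leq1+\frac1A\int_0^\infty e^{-mt^2/8}\,dt\leq1+2\sqrt{\frac{m+1}m}\leq3.02 .
\]
Outside $G$, \eqref{r} gives $r\leq\min\{\gamma,a/t\}$ with $\gamma^2=1-1/(2\Lambda)$ and $a^2=B/\Lambda$. Maximizing over $\Lambda$, we find
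\[
a\gamma^{m-1}\leq\sqrt B\,\Lambda^{-1/2}e^{-(m-1)/(4\Lambda)}\leq\sqrt{\frac{2B}{e(m-1)}} .
\]
By \eqref{minint},
\[
\|U_2\|_m^m\leq1+\frac m{m-1}\sqrt{\frac{4(m+1)B}{e\pi(m-1)}}\leq1.71\sqrt B .
\]
Altogether $R^m\leq3.02^2\cdot1.71\sqrt B\leq16\sqrt B$, that is, $\eff_m\geq(256B)^{-1/m}$.

\medskip
\textit{The upper bound.} Since $\mathcal{E}_m(B)\leq\mathcal{E}_m\leq1$, we may assume $B\geq21m^4$. Define $\tau,q,\rho\in(0,1)$ by
\[
\tau^2=\frac m{B-1},\qquad q^m=m^{3/2}\tau,\qquad \frac{2q^2\rho}{1-\rho}=B-1 .
\]
Take three independent sequences: a stationary Gaussian AR(1) process $(Z_n)$ with variance $\tau^2$ and coefficient $\rho$, independent standard normal variables $(W_n)$, and independent Bernoulli variables $(\epsilon_n)$ with mean $q$. Put $X_n=\epsilon_nZ_n+(1-\epsilon_n)W_n$. This sequence is strongly mixing at a geometric rate, and for $k\geq1$
\[
\cov(g(X_1),\tilde g(X_{1+k}))=q^2\cov(g(Z_1),\tilde g(Z_{1+k})).
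\]
Positively correlated normal variables are positively quadrant dependent, so (ii) holds.

Let $c_j$ be the coefficients of $g(\tau\,\cdot)$ in the orthonormal Hermite basis. Mehler's formula gives
\[
L(g)=\var g(X_1)+2q^2\sum_{j\geq1}c_j^2\,\frac{\rho^j}{1-\rho^j}.
\]
The second term lies between $(B-1)c_1^2$ and $(B-1)\var g(Z_1)$. Hence $(X_n)\in\mathcal{M}(B)$ and $L(\id)\leq1+(B-1)\tau^2=1+m$. For $g=\psi_1$, integration by parts gives $c_1=\tau b$ with $b=\E f_{m-1}(Z_1)$. Thus $L(\psi_1)\geq mb^2$.

The number $b$ is the density at zero of $Z_1+S_{m-1}$, with independent summands. With probability $q^{m-1}$ all terms of $S_{m-1}$ come from the narrow component of $F$. So $b\geq q^{m-1}(2\pi m\tau^2)^{-1/2}$. Likewise $\E f_{m-1}(W_1)$ is the density at zero of $W_1+S_{m-1}$ and is at most $(2\pi)^{-1/2}$. Therefore
\[
\frac{f_m(0)}b=q+(1-q)\frac{\E f_{m-1}(W_1)}b\leq q\big(1+\sqrt m\,\tau q^{-m}\big)=q\Big(1+\frac1m\Big).
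\]
By \eqref{equal},
\[
\eff_m\leq\Big(1+\frac1m\Big)^3q^2\leq\Big(\frac{e^3m^4}{B-1}\Big)^{1/m}\leq\Big(\frac{21m^4}B\Big)^{1/m},
\]
where the last step uses $B\geq21\cdot2^4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{clt}]
We linearize in the frequency domain, as is common for $V$-statistics (see Shen, Han and Witten, 2020). Let $\theta=0$. Define $\tilde H_n$ like $H_n$, but as the average over all $n^m$ tuples. Then $\sup|H_n-\tilde H_n|\leq m^2/n$. Put
\[
\ell_x(y)=\sum_i\Big(\Prob\big(w_iy+\textstyle\sum_{j\neq i}w_jY_j\leq x\big)-H_F(x)\Big),\qquad
G_n(x)=H_F(x)+\displaystyle\frac1n\sum_{k=1}^n\ell_x(X_k).
\]
Then $\ell_0=-\psi$. Because $f$ is bounded and $m\geq2$, both $\ell_x(y)$ and $G_n(x)$ are Lipschitz in $x$ with a deterministic constant $C_1$.

Let $\delta_n(t)=n^{-1}\sum_{k\leq n}e^{itX_k}-\varphi(t)$. Then $\E|\delta_n(t)|^2\leq\min\{2B_0/n,\sigma^2t^2\}$. Telescoping twice shows that the Fourier-Stieltjes transforms of $\tilde H_n$ and $G_n$ differ by at most $\sum_{i<j}|\delta_n(w_it)\delta_n(w_jt)|$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) yields
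\[
\E\sup_x|\tilde H_n(x)-G_n(x)|\leq\frac1\pi\int_{-n}^n\sum_{i<j}\E|\delta_n(w_it)\delta_n(w_jt)|\,\frac{dt}{|t|}+\frac{24C_1}{\pi n}=O\Big(\frac{\log n}n\Big).
\]
For fixed $x$, the function $\ell_{x/\sqrt n}-\ell_0$ is centred and uniformly $O(n^{-1/2})$. Its normalized partial sums therefore tend to zero in $L^2$. Hence
\[
\sqrt n\Big(H_n\big(x/\sqrt n\big)-\frac12\Big)=xh_F(0)-\frac1{\sqrt n}\sum_{k=1}^n\psi(X_k)+o_P(1).
\]
The function $\psi$ is bounded and $\sum_k\alpha(k)<\infty$. So the last term with the sum converges to $N(0,L(\psi))$ by Ibragimov (1962), and $L(\psi)\geq\var\psi(Y)>0$ by (ii). The events $\{\sqrt n\,\hat\theta_w\leq x\}$ and $\{H_n(x/\sqrt n)\geq1/2\}$ coincide, which proves the claim.
\end{proof}

\section*{References}
\small
Bickel, P.J. (1965). On some robust estimates of location. \textit{Ann. Math. Statist.} 36, 847--858.

Chaudhuri, P. (1992). Multivariate location estimation using extension of $R$-estimates through $U$-statistics type approach. \textit{Ann. Statist.} 20, 897--916.

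Chernoff, H. and Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \textit{Ann. Math. Statist.} 29, 972--994.

Choudhury, J. and Serfling, R.J. (1988). Generalized order statistics, Bahadur representations, and sequential nonparametric fixed-width confidence intervals. \textit{J. Statist. Plann. Inference} 19, 269--282.

Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

Fischer, S., Fried, R. and Wendler, M. (2016). Multivariate generalized linear-statistics of short range dependent data. \textit{Electron. J. Stat.} 10, 646--682. Numbering as in arXiv:1412.0379.

Fox, J., Pham, H.T. and Zhao, Y. (2021). Common and Sidorenko linear equations. \textit{Q. J. Math.} 72, 1223--1234.

Gastwirth, J.L. and Rubin, H. (1975). The behavior of robust estimators on dependent data. \textit{Ann. Statist.} 3, 1070--1100.

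Haagerup, U. (1981). The best constants in the Khintchine inequality. \textit{Studia Math.} 70, 231--283.

Hallin, M., Swan, Y. and Verdebout, T. (2014). On Hodges and Lehmann's ``$6/\pi$ result''. arXiv:1304.1390.

Hodges, J.L. and Lehmann, E.L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \textit{Ann. Math. Statist.} 27, 324--335.

Hodges, J.L. and Lehmann, E.L. (1963). Estimates of location based on rank tests. \textit{Ann. Math. Statist.} 34, 598--611.

Hollander, M. (1967). Asymptotic efficiency of two nonparametric competitors of Wilcoxon's two sample test. \textit{J. Amer. Statist. Assoc.} 62, 939--949.

Ibragimov, I.A. (1962). Some limit theorems for stationary processes. \textit{Theory Probab. Appl.} 7, 349--382.

Lehmann, E.L. (1966). Some concepts of dependence. \textit{Ann. Math. Statist.} 37, 1137--1153.

Maritz, J.S., Wu, M. and Staudte, R.G. (1977). A location estimator based on a $U$-statistic. \textit{Ann. Statist.} 5, 779--786.

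Minsker, S. (2023). $U$-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

Minsker, S. and Yao, S. (2026). Deviation inequalities for $U$-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. \textit{Comm. Math. Phys.} 74, 119--128.

Serfling, R.J. (1984). Generalized $L$-, $M$-, and $R$-statistics. \textit{Ann. Statist.} 12, 76--86.

Shapiro, H.S. (1975). Majorant problems for Fourier coefficients. \textit{Q. J. Math.} 26, 9--18.

Shen, Y., Han, F. and Witten, D. (2020). Exponential inequalities for dependent $V$-statistics via random Fourier features. arXiv:2001.01297.

\end{document}
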